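# Polynomially Many Samples Determine the Support of a Log-Sobolev Distribution to Any Fixed Margin per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

A novelty detector has to find, from unlabelled examples, a small region of $\mathbb{R}^d$ that carries most of the probability. If the shape of the region is unrestricted, this generally takes exponentially many examples.

We show that polynomially many suffice when the distribution satisfies a logarithmic Sobolev inequality with a fixed constant $K$ and a fixed margin $\gamma$ per coordinate is allowed. The estimated region misses an exponentially small probability. In high dimensions it is no larger than the $\gamma\sqrt d$-neighbourhood of *any* set of probability one half. No density, smoothness or convexity is assumed. The degree of the polynomial is exponential in a power of $K/\gamma^2$.

The result rests on an approximate converse to the fact that Lipschitz images of a Gaussian satisfy the inequality. Every distribution satisfying it is within Wasserstein distance $\epsilon\sqrt{Kd}$ of such an image, with a Lipschitz constant depending only on $K$ and $\epsilon$. This converse fails if only a Poincaré inequality is assumed. Our estimator is not computationally efficient, and under a cryptographic assumption no estimator with the same guarantee can be.

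**Keywords.** Support Estimation, Minimum Volume Sets, Novelty Detection, Logarithmic Sobolev Inequalities, Generative Models, Sample Complexity

## 1 Introduction

Schölkopf et al. (2001) proposed to describe a high-dimensional distribution by a region in which most of its mass lies. We follow them in calling this support estimation. They argued that the task should be easier than density estimation, and that it remains meaningful for singular distributions. Their theory bounds the probability of falling outside the estimated region, enlarged by a margin. It does not say that the region is small.

Smallness is where the dimension causes trouble. Consider the uniform distribution on $2^{d/2}$ randomly chosen vertices of a cube. Until a training point is repeated, it looks like the uniform distribution on all $2^d$ vertices. Some assumption is therefore needed, and we would like one that does not prescribe a shape.

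A common assumption of this kind is concentration of measure (e.g. Bubeck and Sellke, 2021), for which a standard sufficient condition is a logarithmic Sobolev inequality. We show that this inequality alone, with a fixed constant, makes polynomially many examples sufficient at any fixed accuracy per coordinate. The reason is that such a distribution can be approximated by feeding Gaussian noise into a Lipschitz map. The map can then be replaced by a polynomial whose degree does not depend on $d$.

Sec. 2 reviews earlier work. Sec. 3 defines the estimator, and Sec. 4 considers its computational cost. The main results are stated in Sec. 5. Examples and a discussion follow, and the proofs are in the appendices.

## 2 Previous Work

Let $P$ be a distribution on $\mathbb{R}^d$, and let $\lambda$ be a monotone function on the Borel sets, such as the volume. The quantile function of Einmahl and Mason (1992), taken over all Borel sets, is

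$$U(\alpha)=\inf\{\lambda(C): P(C)\ge\alpha\}.$$

One line of work restricts the competing sets. Polonik (1997) and Scott and Nowak (2006) treat classes of limited capacity. Gao et al. (2025a,b) give efficient algorithms that compete approximately with balls and well-conditioned ellipsoids, for arbitrary $P$.

A second line works in a fixed dimension and allows general shapes. It includes the union of balls of Devroye and Wise (1980), the rates of Tsybakov (1997), and the consistency of the single-class SVM (Vert and Vert, 2006). These results do not give sample sizes polynomial in $d$.

Some loss of accuracy is unavoidable in high dimensions. Polynomially many uniform points determine neither a convex body (Goyal and Rademacher, 2009) nor its volume up to a constant factor (Eldan, 2009). On the other hand, Bizeul and Klartag (2025) show that Lipschitz *functions* of Gaussian inputs can be learnt to fixed accuracy from polynomially many labelled examples. They truncate the Hermite expansion, and we use the same device.

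Our assumption on $P$ is the following (Gross, 1975).

**Definition 1** *A distribution $P$ satisfies* LSI($K$) *if, for all smooth $f:\mathbb{R}^d\to\mathbb{R}$,*

$$\mathrm{Ent}_P(f^2):=E_P[f^2\ln f^2]-E_P[f^2]\ln E_P[f^2]\le 2K\,E_P|\nabla f|^2 .$$

The gradient is that of $\mathbb{R}^d$, so $P$ may be singular. By the chain rule, an $L$-Lipschitz image of a standard Gaussian satisfies LSI($L^2$).

Lipschitz maps from the Gaussian have been constructed for strongly log-concave distributions (Caffarelli, 2000; Kim and Milman, 2012) and for Lipschitz perturbations of their potentials (Fathi et al., 2024; Gwóźdź, 2026). These constructions use pointwise information about the density.

Closest to our structure theorem is the work of Vempala and Wibisono (2019). They show that the Langevin algorithm converges if $P$ satisfies LSI($K$) *and* the gradient of its log-density is Lipschitz. A bounded number of steps is a Lipschitz function of the injected noise. Their result therefore yields an approximate Lipschitz generator, whose constant depends on the smoothness of the density.

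The main contribution of the present work is to dispense with all pointwise assumptions. Adding Gaussian noise does not by itself achieve this, because it bounds the Hessian of the log-density from one side only. We combine four known tools: the regularization of Lasry and Lions (1986), the heat flow map of Kim and Milman (2012), the entropy contraction of Chen, Chewi et al. (2022), and the continuity of entropy of Polyanskiy and Wu (2016).

## 3 Algorithm

We observe independent points $\mathbf{x}_1,\dots,\mathbf{x}_\ell$ from a distribution $P$ satisfying LSI($K$), with $K$ known. The Wasserstein distances are denoted by $W_1\le W_2$. For $C\subset\mathbb{R}^d$ and $r>0$, let

$$C^r=\{\mathbf{x}:\operatorname{dist}(\mathbf{x},C)\le r\sqrt d\}.$$

Thus $r$ is a root mean square margin per coordinate. The letters $c,c'$ denote positive absolute constants.

Rescale the data so that $K=1$, and fix $\gamma\in(0,1]$. Put

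$$\epsilon=\gamma/448,\qquad N=\lceil169/\epsilon^2\rceil^{14},\qquad k=\lceil4^N/\epsilon^2\rceil .$$

Let $Z$ be standard Gaussian in $\mathbb{R}^{Nd}$. Let $\mathcal H$ be the space of polynomial maps $F:\mathbb{R}^{Nd}\to\mathbb{R}^d$ of degree at most $k$, with norm $\|F\|^2=E|F(Z)|^2$. Each coordinate of such a map is an expansion in the kernel $(1+\mathbf z\cdot\mathbf z')^k$.

**Candidates.** Take a smallest $\epsilon\sqrt d$-cover of the ball $\{\|F\|\le3\sqrt d\}$ in $\mathcal H$. For each of its elements $F$, choose a finitely supported distribution within $\epsilon\sqrt d$ of the law of $F(Z)$ in $W_2$. Translate these distributions by the mean of the first half of the data, and call them $Q_1,\dots,Q_M$.

**Selection.** For each pair $i,j$, choose a 1-Lipschitz function $f_{ij}$ with $E_{Q_i}f_{ij}-E_{Q_j}f_{ij}=W_1(Q_i,Q_j)$. Let $\hat E$ denote the average over the second half of the data. As in Yatracos (1985), let $\hat Q$ be a candidate minimizing

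$$\max_{i,j}|E_Qf_{ij}-\hat Ef_{ij}|.\tag{1}$$

**Region.** Among the sets $T$ of atoms of $\hat Q$, solve

$$\min_T\ \lambda(T^{\gamma/2})\quad\text{subject to}\quad\hat Q(T)\ge5/8,\tag{2}$$

and return $S=T^{\gamma/2}$.

Like the estimator of Devroye and Wise, $S$ is a union of balls. Its centres, however, are generated by a fitted model. Training points would not do: under a standard Gaussian, every ball of radius $\sqrt d/2$ has exponentially small probability.

## 4 Optimization

Problems (1) and (2) are finite but very large searches. There is good reason to think that no efficient procedure can replace them.

Call a family of efficiently computable maps $g:\{\pm1\}^n\to\{\pm1\}^{8n}$ a *local pseudorandom generator* if two conditions hold. First, for some constant $w$, each output depends on at most $w$ inputs and each input affects at most $w$ outputs. Second, polynomial-size circuits cannot distinguish the image of a uniform string from a uniform string. Generators of this type are conjectured to exist (cf. Goldreich, 2000; Applebaum et al., 2008).

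**Proposition 2 (Computational Barrier)** *Suppose a local pseudorandom generator exists. Then there are constants $K,\gamma>0$ for which no algorithm running in time polynomial in $d$ does the following for every $P$ satisfying LSI($K$): with probability $0.9$, it outputs a circuit deciding a set $S$ such that $P(S)\ge1/2$ and $\operatorname{vol}(S)\le\operatorname{vol}(C^\gamma)$ whenever $P(C)\ge1/2$.*

The idea of using local generators in this way is taken from Chen, Li et al. (2022). The results below concern the number of examples only.

## 5 Theory

We first state the structure theorem (Theorem 3) and show that a Poincaré inequality cannot replace its hypothesis (Proposition 4). We then give the guarantee for the estimator (Theorem 5), and remove the margin for noisy data (Corollary 6).

**Theorem 3 (Lipschitz Generation)** *Let $P$ be a distribution on $\mathbb{R}^d$ satisfying LSI($K$). Let $\epsilon\in(0,1]$ and $N=\lceil169/\epsilon^2\rceil^{14}$. There is a map $F:\mathbb{R}^{Nd}\to\mathbb{R}^d$ with Lipschitz constant at most $2^N\sqrt K$ such that, for standard Gaussian $Z$,*

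$$W_2(\operatorname{law}F(Z),P)\le\epsilon\sqrt{Kd}.$$

Consequently, for any family of distributions of arbitrary dimensions, the following are equivalent:

(i) For each $\epsilon$ there is a $K$ such that every member is within $\epsilon\sqrt d$, in $W_2$, of a distribution satisfying LSI($K$).

(ii) For each $\epsilon$ there is an $L$ such that every member is within $\epsilon\sqrt d$, in $W_2$, of an $L$-Lipschitz image of a standard Gaussian.

One cannot take $\epsilon=0$, even for $d=1$. The density proportional to $|x|^{1/2}$ on $[-1,1]$ satisfies a logarithmic Sobolev inequality, by the criterion of Bobkov and Götze (1999). It vanishes at its median, which Gaussian isoperimetry forbids for a Lipschitz image.

The proof replaces $P$ by a nearby distribution $\mu$ that is exactly preserved when one adds noise and then applies a certain Lipschitz map. We do not know that $\mu$ inherits the inequality with a useful constant, so this Markov chain may have traps. We therefore start it from $\mu$ itself and track the information it retains about its starting point. At some step very little information is lost. The inequality for $P$ then implies that very little is left.

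**Proposition 4 (A Poincaré Inequality Is Not Enough)** *For infinitely many $d$, there is a distribution $P$ on $[-1,1]^d$ with $\operatorname{Var}_Pf\le c'E_P|\nabla f|^2$ for all smooth $f$, and with the following property. If $Q$ satisfies LSI($K$) and $W_1(P,Q)\le c\sqrt d$, then $K\ge c\sqrt d$.*

In particular, a generator achieving this accuracy has a Lipschitz constant of order at least $d^{1/4}$. We now turn to estimation.

**Theorem 5 (Support Estimation)** *Let $d\ge2$, let $P$ satisfy LSI($K$), and let $0<\gamma\le\sqrt K$ and $0<\delta<1$. Suppose that*

$$\ell\ge d^{A}\ln(2/\delta),\qquad A=\exp\big(c\,(K/\gamma^2)^{14}\big),$$

*where $c$ is sufficiently large. Put $\theta=\exp(-\gamma^2d/(64K))$. With probability at least $1-\delta$, the estimator of Sec. 3 satisfies:*

*(i) $W_1(\hat Q,P)\le\gamma\sqrt d/32$.*

*(ii) $P(S)\ge1-2\theta$.*

*(iii) $\lambda(S)\le\lambda(C^\gamma)$ for every Borel set $C$ with $P(C)\ge4\theta$.*

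Fix $K$, $\gamma$ and a fraction $\nu\in(0,1)$ of outliers. For large $d$, the region then has probability at least $1-\nu$ and competes with every set of probability $1-\nu$. The competitors in (iii) are not confined to a class of bounded capacity.

For singular $P$ a competitor can have volume zero, which is why it is enlarged. If the data contain independent Gaussian noise of variance $1/\beta$ per coordinate, the next result applies and no enlargement is needed.

**Corollary 6 (Minimum Volume Sets)** *Let $\lambda$ be the volume. Let $P$ satisfy LSI($K$) and have a density $e^{-V}$, with $V$ smooth and $\nabla^2V\preceq\beta I$. Let $\xi\in(0,1]$ and $\gamma=\xi/(5\sqrt\beta)$, and suppose $d\ge cK\beta/\xi^2$ with $c$ sufficiently large. On the event of Theorem 5,*

$$\operatorname{vol}(S)^{1/d}\le e^{\xi}\,U(1/2)^{1/d}\qquad\text{and}\qquad|\ln\operatorname{vol}(S)-h(P)|\le\xi d,$$

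*where $h$ is the differential entropy.*

For fixed $K\beta$, polynomially many examples thus determine the side length $U(1/2)^{1/d}$ to any fixed relative accuracy.

## 6 Examples

If $P$ is strongly log-concave, or is produced by a network with Gaussian inputs and a bounded Lipschitz constant, an exact generator is already available. Theorem 3 matters in the other cases.

Consider the uniform distribution on a closed connected submanifold of $\mathbb{R}^d$ with Ricci curvature at least $1/K$. It satisfies LSI($K$) by the Bakry–Émery criterion (Bakry et al., 2014). Its dimension may be proportional to $d$, and Theorem 5 needs no bound on its reach or its second fundamental form.

The hypothesis is also preserved under products, under Lipschitz maps, and under reweighting by a measurable function bounded above and below, with constants that do not involve $d$. More generally, any dimension-free logarithmic Sobolev inequality, however it was proved, now gives a polynomial bound on the sample size.

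## 7 Discussion

A logarithmic Sobolev inequality says that a distribution has no bottlenecks. It is not evident that this limits the number of parameters needed to describe it. Theorem 3 shows that it does: at a fixed resolution per coordinate, polynomially many suffice. This is what allows one region to compete with all measurable sets.

The results have limits. The exponent $A$ is far too large for practical use, and we do not know whether it can be made polynomial in $K/\gamma^2$. The hypothesis, with a moderate constant, excludes widely separated clusters. It also excludes tails heavier than Gaussian, and hence some log-concave distributions.

Proposition 4 rules out our method under a Poincaré inequality, but it is not a lower bound on the sample size. Whether that inequality, or Gaussian concentration alone, permits polynomial sample sizes remains open.

## References

B. Applebaum, Y. Ishai, and E. Kushilevitz. On pseudorandom generators with linear stretch in NC⁰. *Computational Complexity*, 17, 2008.

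D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163, 1999.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

S. Chen, J. Li, Y. Li, and R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. *ICLR*, 2022.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

L. Devroye and G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.*, 38, 1980.

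J. Einmahl and D. Mason. Generalized quantile processes. *Ann. Statist.*, 20, 1992.

R. Eldan. A polynomial number of random points does not determine the volume of a convex body. arXiv:0903.2634, 2009.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*, 63, 2024.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025a.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025b.

O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

N. Goyal and L. Rademacher. Learning convex bodies is hard. *COLT*, 2009.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

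M. Gwóźdź. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.*, 69, 1997.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 62, 2016.

B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, and R. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 13, 2001.

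C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 7, 2006.

A. Tsybakov. On nonparametric estimation of density level sets. *Ann. Statist.*, 25, 1997.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *JMLR*, 7, 2006.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## A Standard Facts

Below, $G,G_1,G_2,\dots$ are independent standard Gaussian vectors in $\mathbb{R}^d$. If $X\sim Q$ is independent of $G$, then $Q_t$ denotes the law of $X+\sqrt t\,G$. We write $D$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. The Fisher information of a density $e^{-V}$ is $J=E|\nabla V|^2$. See Bakry et al. (2014) for background.

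**(A1)** If $P$ satisfies LSI($K$), then so do its powers, and $P_t$ satisfies LSI($K+t$). Moreover, $\operatorname{Var}_Pf\le KE_P|\nabla f|^2$. For 1-Lipschitz $f$, we have $E_Pe^{t(f-E_Pf)}\le e^{Kt^2/2}$ for all real $t$. Multiplying these bounds for $f=\pm\operatorname{dist}(\cdot,C)$ and optimizing $t$ gives

$$P(C)\,(1-P(C^r))\le e^{-r^2d/(4K)}.\tag{3}$$

**(A2)** If $P$ has a smooth positive density and satisfies LSI($K$), then for every $Q$,

$$W_2(Q,P)^2\le2K\,D(Q\|P),\qquad D(Q_t\|P_t)\le\frac K{K+t}D(Q\|P).$$

The first inequality is due to Otto and Villani (2000). The second is the forward step in Chen, Chewi et al. (2022). It holds because LSI($K+t$) bounds the derivative of $D(Q_t\|P_t)$ by $-D(Q_t\|P_t)/(K+t)$.

**(A3)** Let $Q$ have a finite second moment. For $t>0$, the distribution $Q_t$ has a smooth density $e^{-V}$ with

$$\nabla^2V(y)=I/t-\operatorname{Cov}(X\mid X+\sqrt t\,G=y)/t^2\preceq I/t.\tag{4}$$

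The function $J(Q_t)$ is nonincreasing and at most $d/t$. De Bruijn's identity states that $\frac{d}{dt}h(Q_t)=J(Q_t)/2$. If $h(Q)$ is finite, $h(Q_t)$ is therefore concave on $[0,\infty)$. If $Q$ has a smooth positive density with $J(Q)<\infty$, then $h(Q_t)-h(Q)\le tJ(Q)/2$.

**(A4)** If a density $e^{-V}$ has $0\prec aI\preceq\nabla^2V\preceq bI$, then its covariance lies between $I/b$ and $I/a$. These are the Cramér–Rao and Brascamp–Lieb inequalities.

## B Proofs of Secs. 4 and 5

Theorem 3 needs three lemmas. The first turns the one-sided bound (4) into a two-sided one, at almost no cost in Fisher information.

**Lemma 7 (Regularization)** *Let $P$ have a finite second moment, and let $0<\tau\le s/2$. There is a distribution $\mu$ with a finite second moment and a bounded density proportional to $e^{-\Psi}$, where $\Psi$ is smooth and $-I/\tau\preceq\nabla^2\Psi\preceq I/\tau$, such that*

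$$D(\mu\|P_s)\le\tau d/s,\qquad J(\mu)\le(1-\tau/s)^{-2}J(P_s).$$

**Proof** Let $e^{-V}$ be the density of $P_s$, put $\kappa=1-\tau/s\ge1/2$, and define

$$\Psi(y)=\max_z\Big\{V(z)-\frac{|z-y|^2}{2\tau}\Big\}.$$

By (4), the expression in braces is strongly concave in $z$. Its unique maximizer $z=z(y)$ solves $y=z-\tau\nabla V(z)$. By the implicit function theorem, $z(y)$ is smooth, with Jacobian $(I-\tau\nabla^2V(z))^{-1}$ between $0$ and $2I$. Since

$$\nabla\Psi(y)=(z-y)/\tau=\nabla V(z),$$

the Hessian bounds follow.

We claim that

$$\frac{\tau\kappa}2|\nabla\Psi(y)|^2\le\Psi(y)-V(y)\le\frac\tau{2\kappa}|\nabla V(y)|^2.\tag{5}$$

For the upper bound, insert $V(z)\le V(y)+\nabla V(y)\cdot(z-y)+|z-y|^2/(2s)$ into the definition and maximize over $z$. For the lower bound, put $p=\nabla\Psi(y)$ and expand at the maximizer. This gives $V(y)\le V(z)-\tau|p|^2+\tau^2|p|^2/(2s)$, while $\Psi(y)=V(z)-\tau|p|^2/2$.

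Let $\mu$ have density $e^{b-\Psi}$, where $b$ is the normalizing constant. Jensen's inequality and (5) give

$$b=-\ln E_{P_s}e^{-(\Psi-V)}\le\frac\tau{2\kappa}J(P_s)\le\tau d/s.$$

As $\Psi\ge V$, we have $\mu\le e^bP_s$. Hence $\mu$ has a bounded density and a finite second moment. Finally, (5) yields

$$0\le D(\mu\|P_s)=b-E_\mu(\Psi-V)\le b-\frac{\tau\kappa}2J(\mu).$$

Together with the bound on $b$, this proves both assertions. ∎

**Lemma 8 (Return Map)** *For $\mu$ as in Lemma 7 and $a=\tau/2$, there is a 2-Lipschitz map $R$ that transports $\mu_a$ to $\mu$.*

**Proof** We use the construction of Kim and Milman (2012). For $0<t\le a$, let $e^{-\Psi_t}$ be the density of $\mu_t$. The conditional law in (4) has a potential with Hessian between $(1/t-1/\tau)I$ and $(1/t+1/\tau)I$. By (A4) and (4),

$$-\frac I{\tau-t}\preceq\nabla^2\Psi_t\preceq\frac I{\tau+t}.$$

The vector field $v_t=\nabla\Psi_t/2$ is thus $(1/\tau)$-Lipschitz. It extends continuously to $t=0$, because $\nabla\Psi_t(y)=E[\nabla\Psi(X)\mid X+\sqrt t\,G=y]$ for $X\sim\mu$.

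The heat equation can be written as $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0$. Hence the flow of $v_t$ from time $0$ to time $a$ transports $\mu$ to $\mu_a$. By Grönwall's inequality, its inverse $R$ has Lipschitz constant at most $e^{a/\tau}<2$. ∎

The third lemma is a form of the argument of Polyanskiy and Wu (2016).

**Lemma 9 (Continuity of Entropy)** *Let $Q$ have a finite second moment, and let $e^{-V}$ be the density of $Q_t$. If $Q'$ has a density and $W_2(Q',Q_t)\le\omega$, then*

$$h(Q')\le E_{Q'}V\le h(Q_t)+\omega\sqrt{d/t}+\omega^2/(2t).$$

**Proof** The first inequality says that $D(Q'\|Q_t)\ge0$. For the second, take an optimal coupling of $Y\sim Q_t$ and $Y'\sim Q'$. By (4),

$$V(Y')\le V(Y)+\nabla V(Y)\cdot(Y'-Y)+|Y'-Y|^2/(2t).$$

Take expectations, and use Cauchy–Schwarz with $J(Q_t)\le d/t$. ∎

**Proof (Theorem 3)** By scaling, assume $K=1$. Set

$$q=\lceil169/\epsilon^2\rceil,\qquad\eta=q^{-3},\qquad\tau=q^{-12},\qquad a=\tau/2,\qquad N=q^{14}.$$

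*Step 1: the noise level.* Divide $[1/q,2/q]$ into $q^2$ intervals of length $\eta$. On this range $J(P_t)$ is nonincreasing and lies in $[0,qd]$. So one of the intervals, $[s,s+\eta]$, has $J(P_s)-J(P_{s+\eta})\le d/q$.

Take $\mu$ and $R$ from Lemmas 7 and 8, with this $s$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$,

$$J(\mu)\le J(P_s)+6dq^{-10}\le J(P_{s+\eta})+2d/q.\tag{6}$$

The distribution $P_s$ satisfies LSI($1+s$), and $1+s+\eta\le2$. By (A2),

$$\omega^2:=W_2(\mu,P_s)^2\le4\tau d/s\le4dq^{-11}.\tag{7}$$

In particular, the covariance of $\mu$ has trace at most $(\sqrt{2d}+\omega)^2\le3d$.

*Step 2: a step that loses little information.* Let $Y_0\sim\mu$ be independent of the $G_n$, and define

$$Y_{n+1}=R(Y_n+\sqrt a\,G_{n+1}).$$

Every $Y_n$ has law $\mu$. By data processing, the numbers $I_n=I(Y_0;Y_n)$ are nonincreasing. The capacity bound for the Gaussian channel gives

$$I_1\le\frac d2\ln(1+3/a)\le3qd.$$

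Hence there is an $n\in\{1,\dots,N\}$ with

$$I_n-I_{n+1}\le3qd/N=6ad/q.$$

Fix this $n$. Let $\pi^u$ be the law of $Y_n$ given $Y_0=u$, and let $E_u$ denote the average over $u\sim\mu$. Then $E_u\pi^u=\mu$, and

$$I_n=h(\mu)-E_uh(\pi^u),\qquad I_{n+1}\le I(Y_0;Y_n+\sqrt a\,G_{n+1})=h(\mu_a)-E_uh(\pi^u_a).$$

All these terms are finite, since $h(\mu)$, $h(\mu_a)$ and $I_n$ are. Subtracting and using (A3), we obtain

$$E_u[h(\pi^u_a)-h(\pi^u)]\le a\big(J(\mu)/2+6d/q\big).$$

Entropy is concave along the heat flow, and $\eta\ge a$. The same bound therefore holds with $\eta$ in place of $a$ on both sides. By (A3), we also have $\eta J(P_{s+\eta})/2\le h(P_{s+\eta})-h(P_s)$. Together with (6), this gives

$$E_u[h(\pi^u_\eta)-h(\pi^u)]\le h(P_{s+\eta})-h(P_s)+7\eta d/q.\tag{8}$$

*Step 3: little information is left.* Let $e^{-V}$ be the density of $P_s$, and put $\Delta(t)=E_uD(\pi^u_t\|P_{s+t})$. Since $E_u\pi^u_t=\mu_t$,

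$$\Delta(0)=E_\mu V-E_uh(\pi^u)<\infty,\qquad\Delta(\eta)\ge h(\mu_\eta)-E_uh(\pi^u_\eta).$$

Convolution does not increase $W_2$, so $W_2(\mu_\eta,P_{s+\eta})\le\omega$. By (7),

$$\omega\sqrt{d/\eta}+\omega^2/(2\eta)\le2dq^{-4}+2dq^{-8}\le4\eta d/q.$$

We apply Lemma 9 twice: first with $Q_t=P_s$ and $Q'=\mu$, using $s\ge\eta$, and then with $Q_t=\mu_\eta$ and $Q'=P_{s+\eta}$. This yields

$$E_\mu V\le h(P_s)+4\eta d/q,\qquad h(P_{s+\eta})\le h(\mu_\eta)+4\eta d/q.$$

Combining these bounds with (8), we find

$$\Delta(0)-\Delta(\eta)\le15\eta d/q.$$

On the other hand, the contraction in (A2), applied to $P_s$ and each $\pi^u$, gives

$$\Delta(0)-\Delta(\eta)\ge\frac{\eta}{1+s+\eta}\Delta(0)\ge\frac\eta2\Delta(0).$$

Thus $\Delta(0)\le30d/q$, and some $u$ has $D(\pi^u\|P_s)\le30d/q$.

*Step 4: the generator.* Fix this $u$. Let $F(G_1,\dots,G_N)$ be the value of $Y_n$ when $Y_0=u$. Its law is $\pi^u$, and by (A2),

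$$W_2(\pi^u,P)\le\sqrt{120d/q}+\sqrt{sd}\le13\sqrt{d/q}\le\epsilon\sqrt d.$$

Since $R$ is 2-Lipschitz, changing each $G_j$ by a vector $\zeta_j$ changes $Y_n$ by at most

$$\sqrt a\sum_{j=1}^n2^{n-j+1}|\zeta_j|\le2^n\Big(\sum_j|\zeta_j|^2\Big)^{1/2}.$$

So $F$ is $2^N$-Lipschitz. ∎

**Proof (Theorem 5)** Assume $K=1$, and use the parameters of Sec. 3.

*The candidates.* The mean $\bar{\mathbf x}$ of the first $n=\lfloor\ell/2\rfloor$ points is an $n^{-1/2}$-Lipschitz function of them. By (A1), with probability at least $1-\delta/2$,

$$|\bar{\mathbf x}-E_PX|\le\sqrt{d/n}+\sqrt{2\ln(2/\delta)/n}\le1.$$

Condition on such a first half, and translate so that $\bar{\mathbf x}=0$.

The map $F$ of Theorem 3 then has $\|F\|\le\sqrt{d+1}+\epsilon\sqrt d\le3\sqrt d$. Let $F_j$ be its Hermite component of degree $j$. Each of the $d$ coordinates of $F$ is $2^N$-Lipschitz, so

$$\sum_jj\|F_j\|^2=E\|\nabla F(Z)\|_{\mathrm{HS}}^2\le4^Nd.$$

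It follows that $\sum_{j>k}\|F_j\|^2\le\epsilon^2d$. The truncation $\sum_{j\le k}F_j$ lies in the ball that was covered. We add the four errors due to Theorem 3, the truncation, the cover and the discretization. This shows that some candidate $Q^*$ has $W_2(Q^*,P)\le4\epsilon\sqrt d$.

The dimension of $\mathcal H$ is at most $d(Nd+1)^k$. The usual volume bound for covers gives

$$\ln M\le d(Nd+1)^k\ln(7/\epsilon)\le d^{\exp(c'\gamma^{-28})}.$$

*Ad (i).* By (A1) and the union bound, we have $|\hat Ef_{ij}-E_Pf_{ij}|\le\epsilon\sqrt d$ for all $i,j$, except with probability $2M^2e^{-n\epsilon^2d/2}\le\delta/2$.

In that case the criterion (1) is at most $5\epsilon\sqrt d$ at $Q^*$, and hence also at $\hat Q$. The test function belonging to this pair shows that $W_1(\hat Q,Q^*)\le10\epsilon\sqrt d$. Therefore $W_1(\hat Q,P)\le14\epsilon\sqrt d=\gamma\sqrt d/32$.

*Ad (ii).* Put $r=\gamma/4$. By (i) and Markov's inequality, every Borel set $B$ satisfies

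$$P(B^r)\ge\hat Q(B)-1/8,\qquad\hat Q(B^r)\ge P(B)-1/8.\tag{9}$$

The solution $T$ of (2) thus has $P(T^r)\ge1/2$. Since $e^{-r^2d/4}=\theta$, inequality (3) gives $P(T^{2r})\ge1-2\theta$.

*Ad (iii).* If $P(C)\ge4\theta$, then $P(C^r)\ge3/4$ by (3), and $\hat Q(C^{2r})\ge5/8$ by (9). The atoms of $\hat Q$ in $C^{2r}$ therefore form a feasible set for (2). Its $2r$-enlargement lies in $C^\gamma$, and $\lambda$ is monotone. ∎

**Proof (Corollary 6)** Integration by parts gives $E_P|\nabla V|^2\le\beta d$. It also gives $d=E_P[\nabla V\cdot(X-E_PX)]\le d\sqrt{K\beta}$. Hence $\gamma\le\sqrt K$, and Theorem 5 applies. The condition on $d$ ensures that $4\theta\le1/2$.

By (A1), $\operatorname{Var}_PV\le K\beta d$. Write $h=h(P)=E_PV$ and $t=2\sqrt{K\beta d}$. Chebyshev's inequality gives $P(|V-h|>t)\le1/4$. Every set of probability at least $1/2$, including $S$, therefore has volume at least $e^{h-t}/4$.

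The closed set $C=\{V\le h+t,\ |\nabla V|^2\le4\beta d\}$ has probability at least $1/2$. On $C^\gamma$, the Hessian bound gives

$$V\le h+t+(2\gamma\sqrt\beta+\beta\gamma^2/2)d\le h+t+\xi d/2.$$

Since $e^{-V}$ integrates to one, $\operatorname{vol}(S)\le\operatorname{vol}(C^\gamma)\le e^{h+t+\xi d/2}$. Both claims follow, because $2t+\ln4\le\xi d/2$. ∎

**Proof (Proposition 4)** We use a quotient by a code, in the spirit of Khot and Naor (2006). For infinitely many even $m$, Gallager (1963) provides a binary $(m/2)\times m$ matrix $H$ with two properties. Each row and column has at most six ones. Every nonzero solution of $Hv=0$ modulo 2 has at least $c_0m$ nonzero entries, where $c_0>0$ is absolute.

Identify $\mathbb T=\mathbb{R}/2\pi\mathbb Z$ with the unit circle in $\mathbb{R}^2$. Let $u\in\mathbb T^m$ and $z_1,\dots,z_m\in\mathbb T^{m/2}$ be independent and uniform. Let $P$ be the law of

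$$X=(u+H^\top z_1,\dots,u+H^\top z_m)\in\mathbb{R}^d,\qquad d=2m^2.$$

*The Poincaré inequality.* Products of unit circles have Poincaré constant 1, and $\|H\|\le6$. Hence $\operatorname{Var}(f(X)\mid u)\le36E[|\nabla f|^2\mid u]$.

The function $g(u)=E[f(X)\mid u]$ is invariant under the subgroup $\Gamma=H^\top\mathbb T^{m/2}$. Its Fourier coefficients thus vanish except at integer vectors $v$ with $Hv=0$. If such a $v$ is nonzero, dividing it by the greatest common divisor of its entries gives a nonzero solution modulo 2. So $|v|^2\ge c_0m$, and

$$\operatorname{Var}g\le\frac{E|\nabla g|^2}{c_0m}\le\frac{E_P|\nabla f|^2}{c_0}.$$

The last step is Cauchy–Schwarz over the $m$ blocks. The Poincaré constant of $P$ is therefore at most $36+1/c_0$.

*The lower bound.* For $v\in\mathbb T^m$, let $f_v$ be the Euclidean distance to $(v+\Gamma)^m$. It is 1-Lipschitz, and $f_v(X)=\sqrt m\operatorname{dist}(u-v,\Gamma)$.

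For $r<1$, the set $\Gamma$ is covered by $(c_1/r)^{m/2}$ balls of radius $r\sqrt m$. A ball of twice this radius has uniform measure at most $(c_1r)^m$ in $\mathbb T^m$. Here $c_1$ is absolute. For a sufficiently small absolute $r$, it follows that $\operatorname{dist}(u-v,\Gamma)\ge r\sqrt m$ with probability at least $1/2$. Thus $E_Pf_v\ge rm/2$ for every $v$.

Let $\mathcal N$ be an $(r\sqrt m/8)$-cover of $\mathbb T^m$ with $\ln|\mathcal N|\le c_2m$. Then $\min_{v\in\mathcal N}f_v(X)\le rm/8$ always.

Suppose $W_1(P,Q)\le rm/8$. Then $E_Qf_v\ge3rm/8$ for every $v$, while $E_Q\min_{v\in\mathcal N}f_v\le rm/4$. If $Q$ satisfies LSI($K$), the exponential moment bound in (A1) gives

$$rm/8\le E_Q\max_{v\in\mathcal N}(E_Qf_v-f_v)\le\sqrt{2Kc_2m}.$$

Hence $K$ is at least a constant times $m=\sqrt{d/2}$. ∎

**Proof (Proposition 2)** Put $d=8n$, $s=1/100$ and $\gamma=1/1000$. Let $P$ be the law of $g(u)+\sqrt s\,G$ for uniform $u\in\{\pm1\}^n$. Let $P'$ be the corresponding law with $g(u)$ replaced by a uniform element of $\{\pm1\}^d$.

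*The distribution $P$ satisfies LSI($K$).* Given $f$, put $\varphi(u)=(Ef(g(u)+\sqrt s\,G)^2)^{1/2}$. Let $u^i$ be $u$ with bit $i$ flipped. The chain rule for entropy, with the Gaussian and two-point inequalities of Gross (1975), gives

$$\mathrm{Ent}_P(f^2)\le2sE_P|\nabla f|^2+\frac12\sum_iE(\varphi(u)-\varphi(u^i))^2.$$

Let $x_t$, $0\le t\le1$, be the segment from $g(u)$ to $g(u^i)$. Its squared length is at most $4w$. Let $\nabla_i$ be the gradient in the outputs affected by bit $i$. The triangle inequality in $L^2$ and Cauchy–Schwarz give

$$(\varphi(u)-\varphi(u^i))^2\le4w\int_0^1E|\nabla_if(x_t+\sqrt s\,G)|^2\,dt.$$

The Gaussian density centred at $x_t$ is at most $e^{w/(2s)}$ times the sum of those centred at $x_0$ and $x_1$. Each output is affected by at most $w$ bits. Averaging over $u$ and summing over $i$, we obtain LSI($K$) with $K=s+2w^2e^{w/(2s)}$.

*The reduction.* Let $C$ be the union of the balls of radius $1.01\sqrt{sd}$ around the points $g(u)$. For large $d$, we have $P(C)\ge1/2$. Moreover,

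$$\operatorname{vol}(C^\gamma)\le2^{d/8}(2\pi es)^{d/2}\,1.02^d.$$

The density of $P'$ is at most $0.501^d(2\pi s)^{-d/2}$. A successful output $S$ therefore has $P(S)\ge1/2$ and $P'(S)\le e^{-0.08d}$.

Suppose we are given $\ell+1$ independent strings, either all pseudorandom or all uniform. Add Gaussian noise of variance $s$ to each, and run the algorithm on the first $\ell$. Let $Y$ be the remaining noisy point, and draw $Y'\sim P'$ independently.

For uniform strings, $\mathbf 1_S(Y)-\mathbf 1_S(Y')$ has mean zero. For pseudorandom strings, its mean is at least $0.9(1/2-e^{-0.08d})-0.1$, which exceeds $1/4$ for large $d$. The noise need only be generated to the polynomial precision read by the algorithm and the circuit. Since $\ell$ is polynomial in $d$, a hybrid argument over the strings contradicts the pseudorandomness of $g$. ∎
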